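# Belief Propagation for Joint Sparse Recovery at Fixed Degree: From the Peeling Threshold to the Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) for compressed sensing is usually analyzed after the degree $d$ of the sensing matrix has been sent to infinity, which makes the messages Gaussian. We consider exact vector BP for $J$ jointly sparse Bernoulli–Gaussian signals of sparsity rate $\epsilon$ when $d\ge3$ stays fixed, and ask what the snapshots contribute. If $J\le c_d\ln(1/\epsilon)$, they do not move the noiseless recovery threshold at all: it equals the 2-core threshold of random hypergraphs, and no local algorithm does better. If $J\ge C_d\ln(2/\epsilon)$, it equals the strictly larger $d$-XORSAT threshold, beyond which even a decoder that knows the support fails. In the second regime, recovery is also stable under noise.

## I. Introduction

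Compressed sensing recovers a sparse signal from fewer linear measurements than unknowns. Sensing matrices with a bounded number $d$ of non-zeros per column allow acquisition in linear time. Their factor graphs are locally trees, so belief propagation (BP) is a natural decoder [2].

In the multiple measurement vector problem, $J$ snapshots share a support and a sensing matrix. Kim, Chang, Jung, Baron and Ye [1] formulated vector BP for this problem on tree-like graphs. They let $d\to\infty$ and then $J\to\infty$, and obtained a state evolution that converges to zero exactly when the sparsity rate $\epsilon$ is at most the sampling rate $\delta$. Later work on dense matrices treated noise [3], correlated snapshots [4] and unknown priors [5].

Less is known at fixed degree. BP with Gaussian approximations of the messages has been studied numerically [6], while rigorous analyses concern simpler rules such as verification decoding [7], [8]. On large-alphabet channels, verification with unbounded lists attains the threshold of erasure peeling [9], [10]. Zhang and Pfister [7] expected BP to do at least as well as verification, but described its density evolution as intractable because the messages are functions. To our knowledge, the threshold of exact BP at fixed degree has not been determined for this prior, even for one snapshot.

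This paper keeps $d$ fixed in the algorithm of [1] and asks how its threshold depends on $J$. We find the threshold exactly for all $J$ outside a window of constant ratio around $\ln(1/\epsilon)$. First, we show that below the window list verification already has the best threshold of any local algorithm. Next, we show that above the window BP passes the point where peeling stalls and reaches the threshold of a decoder that knows the support. Both results include the behavior at the threshold itself.

## II. Signal and Measurement Model

**Signal model:** The matrix $X\in\mathbb R^{N\times J}$ has independent rows $x_n=b_nu_n$.

- (S1) The variable $b_n$ is Bernoulli with mean $\epsilon\in(0,1)$. Row $n$ is *active* if $b_n=1$.
- (S2) The vector $u_n$ is independent of $b_n$ and has the standard normal density $\gamma$ on $\mathbb R^J$.

**Measurement model:** We observe $Y\in\mathbb R^{M\times J}$, equal to $\Phi X$ plus iid Gaussian noise of variance $\sigma^2\ge0$.

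- (M1) The columns of $\Phi$ are independent. Each has exactly $d\ge3$ non-zeros, at uniformly random positions, with independent values $\pm1/\sqrt d$.
- (M2) We let $N\to\infty$ with $M/N\to\delta>0$, keeping $d,J,\epsilon,\sigma$ fixed.

If $\sigma=0$, a row covariance $\Lambda\succ0$ reduces to (S2) on replacing $Y$ by $Y\Lambda^{-1/2}$. Our noiseless thresholds therefore hold for every such $\Lambda$.

The *load* is $\alpha=\epsilon/\delta$. Put $\lambda=d\alpha$, $q=d-1$ and
$$F(p)=1-e^{-\lambda p^q},\qquad H(p)=p^d+dp^q(1-p).$$
We write $F^n$ for the $n$th iterate of $F$. Define also
$$a(\mu)=\frac{\mu}{d(1-e^{-\mu})^q},\qquad g(\mu)=1-(1+\mu)e^{-\mu}-\frac{\mu(1-e^{-\mu})}d .$$
Let $\mu_c$ be the positive root of $e^\mu-1=q\mu$, and $\mu_r$ the positive root of $g$. Set
$$\alpha_{\rm core}=a(\mu_c),\qquad \alpha_{\rm rank}=a(\mu_r).$$
These are the 2-core threshold of random $d$-uniform hypergraphs [11] and the satisfiability threshold of random $d$-XORSAT [12], [13].

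**Lemma 1.** *The two roots are unique, and $\alpha_{\rm core}<\alpha_{\rm rank}$.*

1. *If $\alpha<\alpha_{\rm core}$, then $F^n(1)\to0$.*
2. *If $\alpha\ge\alpha_{\rm core}$, the largest fixed point $p_+$ of $F$ satisfies $\lambda p_+^q>1$.*
3. *If $\alpha=\alpha_{\rm rank}$, then $F$ has exactly two positive fixed points $p_-<p_+$, with $\alpha H(p_-)<p_-$ and $\alpha H(p_+)=p_+$. The iterates $F^n(p)$ converge geometrically to $0$ if $p<p_-$ and to $p_+$ if $p>p_-$.*

*Proof.* See Appendix A. ∎

## III. Vector Belief Propagation at Fixed Degree

When the depth-$2i$ neighborhood of variable $n$ is a tree, $i$ iterations of BP return the conditional mean of $x_n$ given $\Phi$ and the measurements in that neighborhood. We take this as the definition of $\hat x_n(i)$, also for $\sigma=0$. On the vanishing fraction of other variables we set $\hat x_n(i)=0$. The normalized error is
$$\mathcal E=\lim_{i\to\infty}\lim_{N\to\infty}\frac{E\|\hat X(i)-X\|_F^2}{\epsilon JN}\in[0,1],$$
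and BP *recovers* the signal if $\mathcal E=0$. No estimator that uses only measurements within a bounded distance has limiting error below $\mathcal E$.

Neighborhoods converge in total variation to those of the following tree. The root variable $o$ has $d$ child factors, each factor has $\mathrm{Poisson}(\lambda/\epsilon)$ child variables, and each non-root variable has $q$ child factors. On a tree, the signs of $\Phi$ can be absorbed into the variables and measurements. After rescaling, a factor $a$ with parent $v$ measures
$$y_a=x_v+s_a,\qquad s_a=z_a+\sum_{u\text{ child of }a}x_u,\qquad z_a\sim\mathcal N(0,d\sigma^2I).$$

We describe the observations below a node recursively. Let $Z_a^0$ be trivial, and put
$$O_u^i=\big((y_b,Z_b^i)\big)_{b\text{ child of }u},\qquad Z_a^{i+1}=\{O_u^i\}_{u\text{ child of }a}.$$
The order of the children carries no information. We drop the superscript for infinite depth, and call $(s_a,Z_a)$ a *branch*. The branches below a variable are iid and independent of its value. By martingale convergence,
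$$\mathcal E=E|x_o-E[x_o\mid O_o]|^2/(\epsilon J).$$

The following benchmarks are consequences of known results. The first is the list decoder of [9], [10], transferred to real signals.

**Theorem 1.** *Let $\sigma=0$, with $J$ and $\epsilon$ arbitrary.*

1. *If $\alpha<\alpha_{\rm core}$, BP recovers the signal.*
2. *If $\alpha<\alpha_{\rm rank}$, exhaustive search has vanishing normalized error.*
3. *If $\alpha>\alpha_{\rm rank}$, no estimator has vanishing normalized error, even if it is given the support.*

*Proof.* See Appendix B. ∎

It remains to determine what BP does on $[\alpha_{\rm core},\alpha_{\rm rank}]$.

## IV. Few Snapshots

**Theorem 2.** *There is $c_d>0$ such that, if $J\le c_d\ln(1/\epsilon)$ and $\alpha\ge\alpha_{\rm core}$, then $\mathcal E$ is at least a positive constant depending only on $d$ and $J$. Hence, for such $J$ and $\sigma=0$,*
$$\text{BP recovers the signal}\iff \epsilon<\alpha_{\rm core}\,\delta .$$

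*Proof.* See Appendix C. ∎

Taking $J=1$ gives the exact threshold of scalar BP for all sufficiently small $\epsilon$. On $[\alpha_{\rm core},\alpha_{\rm rank})$, the measurements then determine the signal up to vanishing error, yet every local algorithm fails.

The proof looks at the part of the tree that peeling cannot remove. There, each active variable is hidden among at least about $1/\epsilon$ inactive ones. We show that this dilution keeps a Rényi divergence bounded at every depth.

## V. Logarithmically Many Snapshots

**Theorem 3.** *There are $C_d,\beta_d>0$ such that, if $J\ge C_d\ln(2/\epsilon)$ and $\alpha\le\alpha_{\rm rank}$, then*
$$\mathcal E\le C_d\,\sigma^{\beta_d}.$$
*Hence, for such $J$ and $\sigma=0$,*
$$\text{BP recovers the signal}\iff \epsilon\le\alpha_{\rm rank}\,\delta .$$

The number of snapshots does not depend on the distance to the threshold. To prove the theorem, assume $\alpha\le\alpha_{\rm rank}$ and $d\sigma^2\le1$, and write $\lambda_r=d\alpha_{\rm rank}$. For a branch $(s,Z)$ and a non-root variable $u$, define
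$$\hat s=E[s\mid Z],\qquad V=J^{-1}E[|s-\hat s|^2\mid Z],\qquad t=P(b_u=1\mid O_u).$$
We track a message error and a support error,
$$m=E\min(V,1),\qquad \eta=\epsilon^{-1}E\min(t,1-t).$$

For any number of arguments, let $\psi(w_1,w_2,\dots)=(1+\sum_j1/w_j)^{-1}$. The variances of BP with known support, load $\alpha_{\rm rank}$ and noise level $\tau>0$ obey
$$W\overset{\rm law}=\tau+\sum_{l=1}^{\mathrm{Poisson}(\lambda_r)}\psi(W_{l,1},\dots,W_{l,q}),\tag{1}$$
where the $W_{l,j}$ are independent copies of $W$. This is a fixed-degree counterpart of the state evolution in [1]. Iterating (1) from $W=\infty$ gives laws that decrease stochastically to a solution $W_\tau$.

The first lemma shows that support errors cost no more than extra noise.

**Lemma 2.** *If $\tau>d\sigma^2+\lambda_r\sqrt{3\eta}$, then $m\le2E\min(W_\tau,1)$. Moreover, $\mathcal E\le m+\sqrt{3\eta}$.*

*Proof.* See Appendix D. ∎

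The second bounds the response to noise at the rank threshold.

**Lemma 3.** *There are $C$ and $\beta\in(0,1]$, depending only on $d$, such that $E\min(W_\tau,1)\le C\tau^\beta$.*

*Proof.* See Appendix E. ∎

The third uses the snapshots. At an inactive variable, vectors computed from different branches point in independent uniform directions. This gives a support test that needs no knowledge of the message distribution.

**Lemma 4.** *The following hold, with constants depending only on $d$ and on $\eta_0$ or $k$.*

1. *For every $\eta_0>0$ there is $C$ such that $J\ge C\ln(2/\epsilon)$ implies $\eta\le\eta_0$.*
2. *For every $k\ge1$ there are $C,m_0>0$ such that $J\ge C\ln(2/\epsilon)$ and $0<m\le m_0$ imply $\eta\le Cm^k$.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 3.* Since $\mathcal E\le1$, we may assume that $\sigma$ is below a small constant depending on $d$. If $m=0$, a single branch determines $x_o$, so assume $m>0$. Lemmas 2 and 3 give
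$$m\le C_1(\sigma^{2\beta}+\eta^{\beta/2}).\tag{2}$$
Apply Lemma 4(2) with $k=4/\beta$. If $m\le m_0$, then
$$m\le C_1\sigma^{2\beta}+C_2m^2.$$
By (2) and Lemma 4(1), taking $\sigma$ and $\eta_0$ small ensures $m\le\min(m_0,1/(2C_2))$. Therefore $m\le2C_1\sigma^{2\beta}$, and Lemma 2 gives $\mathcal E\le m+Cm^{k/2}\le C'\sigma^{2\beta}$. The converse is Theorem 1(3). ∎

## VI. Numerical Values

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\alpha_{\rm core}$ (Theorem 2) | 0.818 | 0.772 | 0.702 | 0.637 |
| $\alpha_{\rm rank}$ (Theorem 3) | 0.918 | 0.977 | 0.992 | 0.997 |

For $d=5$, the snapshots lower the number of measurements needed per active row from about $1.425$ to $1.008$. As $d\to\infty$, we have $\alpha_{\rm core}\to0$ and $\alpha_{\rm rank}\to1$. Thus the threshold $\delta=\epsilon$ of [1] reappears when $J\to\infty$ is taken first. For sufficiently sparse signals and few snapshots, a large degree is harmful.

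## VII. Conclusion

At fixed degree, joint sparsity moves the threshold of exact BP from the peeling threshold to the rank threshold. For every load in $[\alpha_{\rm core},\alpha_{\rm rank}]$, the least number of snapshots with which BP recovers the signal is $\Theta(\ln(1/\epsilon))$ as $\epsilon\to0$.

These statements concern mean square error, with $N\to\infty$ before the number of iterations. Our constants $c_d$ and $C_d$ are far from optimized, and we have not determined the threshold between the two regimes. We also leave open whether the relaxed BP of [1] satisfies Theorem 3.

## References

[1] J. Kim, W. Chang, B. Jung, D. Baron and J. C. Ye, "Belief propagation for joint sparse recovery," arXiv:1102.3289.

[2] D. Baron, S. Sarvotham and R. G. Baraniuk, "Bayesian compressive sensing via belief propagation," *IEEE Trans. Signal Process.*, 2010.

[3] J. Zhu, D. Baron and F. Krzakala, "Performance limits for noisy multi-measurement vector problems," arXiv:1604.02475.

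[4] G. Hannak, A. Perelli, N. Goertz, G. Matz and M. E. Davies, "Performance analysis of approximate message passing for distributed compressed sensing," arXiv:1712.04893.

[5] A. Dey and D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," arXiv:2505.00326.

[6] M. C. Angelini, F. Ricci-Tersenghi and Y. Kabashima, "Compressed sensing with sparse, structured matrices," arXiv:1207.2853.

[7] F. Zhang and H. D. Pfister, "Verification decoding of high-rate LDPC codes with applications in compressed sensing," arXiv:0903.2232.

[8] Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi and I. Lambadaris, "Density evolution analysis of node-based verification-based algorithms in compressive sensing," arXiv:1104.0224.

[9] A. Shokrollahi and W. Wang, "Low-density parity-check codes with rates very close to the capacity of the $q$-ary symmetric channel for large $q$," *Proc. ISIT*, 2004.

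[10] F. Zhang and H. D. Pfister, "Analysis of verification-based decoding on the $q$-ary symmetric channel for large $q$," arXiv:0806.3243.

[11] M. Molloy, "Cores in random hypergraphs and Boolean formulas," *Random Struct. Algorithms*, 2005.

[12] O. Dubois and J. Mandler, "The 3-XORSAT threshold," *Proc. FOCS*, 2002.

[13] B. Pittel and G. B. Sorkin, "The satisfiability threshold for $k$-XORSAT," *Combin. Probab. Comput.*, 2016.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, 2017.

[15] R. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, De Gruyter, 2010.

[16] C. Bordenave, M. Lelarge and J. Salez, "The rank of diluted random graphs," *Ann. Probab.*, 2011.

## Appendix A

Write $p=1-e^{-\mu}$. Then $F(p)-p$ has the sign of $\alpha-a(\mu)$. The function $r(\mu)=q\mu/(e^\mu-1)$ decreases from $q$ to $0$, and $r(1)>1$. So $\mu_c$ is unique and exceeds $1$. Differentiation gives
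$$\frac{\mu a'(\mu)}{a(\mu)}=1-r(\mu),\qquad g'(\mu)=\frac pd\,(r(\mu)-1).$$
Thus $a$ decreases from $\infty$ to $\alpha_{\rm core}$ on $(0,\mu_c]$ and then increases to $\infty$. Similarly, $g$ increases from $0$ on $(0,\mu_c]$ and then decreases to $-\infty$. Hence $\mu_r$ is unique and exceeds $\mu_c$.

At a positive fixed point of $F$ we have $\lambda p^q=\mu$, $F'(p)=r(\mu)$ and $p-\alpha H(p)=g(\mu)$. Since $F$ is increasing and $F'(0)=0$, all three claims follow.

## Appendix B

*Part 1.* Give each factor a list of candidates for the value of its parent. Start with $\mathcal L_a^0=\emptyset$, and put
$$\mathcal L_a^{n+1}=\Big\{y_a-\sum_{u\in A}r_u:\ A\subseteq\{\text{children of }a\},\ r_u\in\bigcup_{b\text{ child of }u}\mathcal L_b^n\Big\}.\tag{3}$$

We will use the following rule three times. Given a notion of *good at level $0$* that depends only on the subtree of a factor, call a factor *good at level $n+1$* if each of its active children has a child factor that is good at level $n$. If a factor is bad at level $0$ with probability $p$, Poisson thinning shows that it is bad at level $n$ with probability $F^n(p)$.

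Here, declare every factor bad at level $0$. If $a$ is good at level $n$, then $\mathcal L_a^n$ contains the value of its parent. For a child $a$ of the root, each entry is $x_o$ plus an integer combination of the active values below $a$. These values are independent Gaussians, so almost surely the lists of two children of the root share no entry other than $x_o$.

Output the shared entry if it exists, and zero otherwise. This is wrong with probability at most $2F^n(1)\to0$, and its error is at most $|x_o|$. Hence $\mathcal E=0$.

*Part 2.* For $\alpha<\alpha_{\rm rank}$, a random $d$-XORSAT system with $(\alpha+o(1))M$ equations in $M$ unknowns and a uniform right-hand side is satisfiable with probability tending to one [12], [13]. Its equations are therefore independent over $\mathbb F_2$ with probability tending to one. A matrix with entries $0,\pm1$ has real rank at least its rank modulo $2$. So, if $S$ is the support and $n$ is fixed, $\Phi_{S\cup\{n\}}$ has full column rank with probability tending to one.

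Almost surely, the smallest subspace spanned by columns of $\Phi$ that contains the columns of $Y$ is the range of $\Phi_S$. Exhaustive search thus finds the set $\bar S\supseteq S$ of columns lying in that range. By the previous paragraph, $E\dim\ker\Phi_{\bar S}=o(N)$. The minimum-norm solution supported on $\bar S$ errs by the projection of $X$ on this kernel. The kernel depends only on $(\Phi,S)$, so the mean squared error is $o(JN)$.

*Part 3.* View the active columns as hyperedges on the rows. Let $\mu$ be the larger root of $a(\mu)=\alpha$. With probability tending to one, the 2-core has $(1-(1+\mu)e^{-\mu}+o(1))M$ rows and $(\mu(1-e^{-\mu})/d+o(1))M$ columns [11]. Hence
$$\dim\ker\Phi_S\ge(-g(\mu)-o(1))M,$$
and $g(\mu)<0$ because $\mu>\mu_r$. Given $\Phi$ and $S$, the minimum mean squared error is $J\dim\ker\Phi_S$.

## Appendix C

Noise can only increase the error, so let $\sigma=0$. We use the Mecke formula [14]: a Poisson process $\Pi$ with intensity measure $\pi$ satisfies
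$$E\sum_{w\in\Pi}h(w,\Pi)=\int Eh(w,\Pi\cup\{w\})\,\pi(dw)\qquad(h\ge0).$$

### Reduction to one hidden child

Call a factor *$0$-open* if it has an active child. Call a variable *$i$-open* if all its child factors are $i$-open, and a factor *$(i+1)$-open* if it has an active $i$-open child. The openness of a variable is independent of its value.

A factor is $i$-open with probability $p_i=F^{i+1}(1)\ge p_+$. Its inactive $i$-open children are Poisson in number, with mean
$$\nu_i=\lambda p_i^q(1-\epsilon)/\epsilon\ge(1-\epsilon)/\epsilon,\tag{4}$$
by Lemma 1(2).

Define *reduced branches* $(\tilde s,\tilde Z^i)$, with $\tilde s\sim\gamma$, as follows. Let $\tilde Z^0$ be trivial. Write $P_x^i$ for the law of $(x+\tilde s,\tilde Z^i)$, and put $Q_x^i=(P_x^i)^{\otimes q}$. Given $\tilde s$, let $\tilde Z^{i+1}$ be the unordered collection of one sample from $Q^i_{\tilde s}$ and $\mathrm{Poisson}(\nu_i)$ independent samples from $Q_0^i$.

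We claim that $(s,Z^i)$, conditioned on being $i$-open, has the law of $(\tilde s+r,Z')$, where $(r,Z')$ is computed from $\tilde Z^i$ and independent randomness. In particular, the observation $(x+s,Z^i)$ can then be simulated from $P_x^i$ without knowing $x$.

For $i=0$, take $\tilde s$ to be the value of one active child and $r$ the sum of the others. For the induction step, split the children into three independent Poisson families: open active, open inactive, and not open. The conditioning only requires the first family to be nonempty. Take $\tilde s$ to be the value of its first member. The observations of this member and of the second family are obtained by applying the depth-$i$ simulation to every element of $\tilde Z^{i+1}$. The remaining children are independent of these. Generate them separately and let $r$ be the sum of their values. This proves the claim.

### A bound uniform in the depth

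Set
$$\theta=\frac1{16q},\qquad R^2=32qJ,\qquad \kappa=4e^{2J},\qquad B=\kappa^q\le e^{4qJ}.$$
With $c_d=1/(20000d^3)$, the hypothesis on $J$ and (4) give
$$\nu_i^{\theta^2/8}\ge2B^2.\tag{5}$$

Let $D(P\|Q)=E_P(dP/dQ)^\theta$ and $K_i(x)=D(P_x^i\|P_0^i)$. By translation and independence, $D(Q^i_{z+x}\|Q^i_z)=K_i(x)^q$. Hölder's inequality and $D\ge1$ give, for every event $A$,
$$P(A)\le D(P\|Q)\,Q(A)^{\theta/2}.\tag{6}$$

We prove by induction that $\tilde s$ has a positive conditional density given $\tilde Z^i$, and that
$$K_i(x)\le\kappa\quad\text{for }|x|\le R.\tag{7}$$
For $i=0$ we have $K_0(x)=e^{\theta(1+\theta)|x|^2/2}\le e^{2J}$.

Assume both statements at depth $i$, and drop this index. Let $L_z=dQ_z/dQ_0>0$, let $\Pi$ be Poisson with intensity $\nu Q_0$, and put
$$S(z)=\nu^{-1}\sum_{w\in\Pi}L_z(w).$$
By the Mecke formula, $(\tilde s,\tilde Z^{i+1})$ has density $\gamma(z)S(z)$ with respect to $dz\otimes\mathrm{law}(\Pi)$. This proves positivity. Completing the square gives, for $|x|\le R$,
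$$K_{i+1}(x)\le e^{2J}\int\gamma(z-\theta x)\,T(z)\,dz,\qquad T(z)=E\frac{S(z)^{1+\theta}}{S(z+x)^\theta},\tag{8}$$
where the ratio is zero if $\Pi$ is empty. By Hölder's inequality,
$$\frac{S(z)^{1+\theta}}{S(z+x)^\theta}\le\frac1\nu\sum_{w\in\Pi}\frac{L_z(w)^{1+\theta}}{L_{z+x}(w)^\theta}.\tag{9}$$
Hence $T(z)\le K_i(-x)^q\le B$ for every $z$.

*The region $|z|>R$.* Since $\int e^{|z|^2/4}\gamma(z)\,dz=2^{J/2}$, this region contributes at most
$$B\,2^{J/2}e^{-(1-\theta)^2R^2/4}\le4^q\,2^{J/2}e^{-2qJ}\le1$$
to the integral in (8).

*The region $|z|\le R$.* Split according to whether $S(z+x)\ge1/4$. On the complement, use (9) and the Mecke formula, noting that adding a point increases $S$. This gives
$$T(z)\le4^\theta ES(z)^{1+\theta}+B\,P\big(S(z+x)<1/4\big).$$
For the first term, the Mecke formula and $ES(z)=1$ give
$$ES(z)^{1+\theta}=\int E\big(S(z)+L_z(w)/\nu\big)^\theta\,Q_z(dw)\le1+\nu^{-\theta}B.$$

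For the second term, let $A=\{L_{z+x}>\sqrt\nu\}$, so that $Q_0(A)\le\nu^{-1/2}$. Applying (6) twice, through $Q_z$, gives
$$Q_{z+x}(A)\le B^2\nu^{-\theta^2/8}\le1/2.$$
The part of $S(z+x)$ contributed by points outside $A$ therefore has mean at least $1/2$ and variance at most $\nu^{-1/2}$. By Chebyshev's inequality, $P(S(z+x)<1/4)\le16\nu^{-1/2}$. Now (5) and $B\ge16$ yield
$$T(z)\le4^\theta\Big(1+\frac1{2B}\Big)+\frac8B\le2.$$

The two regions together give $K_{i+1}(x)\le3e^{2J}\le\kappa$, which proves (7).

### The error at the root

With probability at least $p_+^d\ge(1-e^{-1})^d$, independently of $x_o$, all $d$ factors of the root are $i$-open. On this event, any depth-$i$ estimator $\hat x$ can be simulated from $(P^i_{x_o})^{\otimes d}$.

For $0<|x|\le R/2$, compare the hypotheses $x_o=x$ and $x_o=-x$. By (7), the functional $D$ between them is at most $\kappa^d$. By (6), either $\langle\hat x,x\rangle\le0$ has probability at least $1/2$ under $x$, or $\langle\hat x,x\rangle>0$ has probability at least $(2\kappa^d)^{-2/\theta}$ under $-x$. Each event forces an error of at least $|x|$. Integrating over $x$ gives
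$$\mathcal E\ge\frac{(1-e^{-1})^d}{2J}\,(2\kappa^d)^{-2/\theta}\int_{|x|\le R/2}|x|^2\gamma(x)\,dx>0.$$
Together with Theorem 1(1), this proves Theorem 2.

## Appendix D

Consider a non-root variable with value $x$, support bit $b$ and observation $O$. Define
$$w=E[x\mid O,b=1],\qquad A=J^{-1}E[|x-w|^2\mid O,b=1].$$
Its posterior variance per coordinate is
$$U=tA+t(1-t)|w|^2/J\le bA+\xi,\qquad \xi=(1-b)tA+t(1-t)|w|^2/J.$$
Condition on $O$, and then apply Cauchy–Schwarz with $E|x|^4\le3\epsilon J^2$:
$$E\xi=J^{-1}E[(1-t)|x|^2]\le\big(3\epsilon\,E[t(1-t)]\big)^{1/2}\le\epsilon\sqrt{3\eta}.$$

Given $b=1$ and $Z_1,\dots,Z_q$, the vectors $y_j-\hat s_j$ equal $x$ plus independent centered errors of mean square $JV_j$. Their best linear combination has error $\psi(V_1,\dots,V_q)$ per coordinate. Therefore
$$E[A\mid b=1,Z_1,\dots,Z_q]\le\psi(V_1,\dots,V_q)\le\min(V_1,1).$$
The root has one more branch, so $\mathcal E\le EU/\epsilon\le m+\sqrt{3\eta}$.

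The children of a factor are conditionally independent given their observations. Thus $V$ equals $d\sigma^2$ plus a sum of $\mathrm{Poisson}(\lambda/\epsilon)$ independent copies of $U$. For $r>0$, the bound $1-e^{-rU}\le1-e^{-rbA}+r\xi$ and Jensen's inequality give
$$-\ln Ee^{-rV}=rd\sigma^2+\frac\lambda\epsilon E(1-e^{-rU})\le r\tau+\lambda_rE\big(1-e^{-r\psi(V_1,\dots,V_q)}\big).\tag{10}$$

Write $V\preceq V'$ if $Ee^{-rV}\ge Ee^{-rV'}$ for all $r>0$, and let $\mathcal T$ be the map on laws given by the right side of (1). Then (10) says that $V\preceq\mathcal TV$.

The map $\mathcal T$ preserves this order. Indeed, as a function of one argument $v$, the quantity $1-e^{-r\psi}$ is either zero or of the form $1-e^{-rv/(1+cv)}$ with $c\ge1$. The latter is a bounded composition of Bernstein functions that vanishes at zero. It is therefore a positive mixture of the functions $1-e^{-r'v}$ [15], and we may replace the arguments one at a time.

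Consequently $V\preceq\mathcal T^n(\infty)$ for all $n$, and so $V\preceq W_\tau$. Finally, use $\frac12\min(v,1)\le1-e^{-v}\le\min(v,1)$.

## Appendix E

Here $\alpha=\alpha_{\rm rank}$, $\lambda=\lambda_r$ and $W=W_\tau$. Constants depend only on $d$, and we may assume that $\tau$ is small. Put
$$G(u)=P(W>u),\qquad \zeta(u)=E[W/u;\,W\le u],\qquad L=1+\lambda q.$$

### Three inequalities

If all $q$ arguments of $\psi$ exceed $u\le1$, then $\psi>u/d$. Hence
$$G(u/d)\ge F(G(u))\qquad(u\le1).\tag{11}$$

Next, let $u\ge\tau$ and unfold (1) $n$ times. Call a factor good at level $0$ if its value is at most $u$, and apply the rule of Appendix B. Since $\psi$ is at most each of its arguments, $e_n=E[W;\text{good at level }n]$ satisfies $e_{n+1}\le\tau+\lambda qe_n$. Thus $e_n\le L^nu$, and
$$E\min(W/w,1)\le F^n(G(u))+L^nu/w\qquad(u\ge\tau,\ w>0).\tag{12}$$

The third inequality is a quantitative form of the edge counting used for ranks of sparse graphs in [16]. Let $W_1,\dots,W_d$ be independent copies of $W$. Put $\Psi=\psi(W_1,\dots,W_d)$ and $U_j=\psi((W_l)_{l\ne j})$. Then $U_j/(U_j+W_j)=\Psi/W_j$, so the Mecke formula and symmetry give
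$$E\Big[\frac{W-\tau}W;\,W>2u\Big]=\alpha\,E\sum_{j=1}^d\frac\Psi{W_j}\,\mathbf 1\{U_j+W_j>2u\}.$$
With probability $H(G(u))$, at most one $W_l$ is $\le u$. In that case we bound the sum by $\sum_j\Psi/W_j=1-\Psi$. Otherwise every $U_j$ is at most $u$, so only terms with $W_j>u$ remain, and each is at most $\sum_l(W_l/u)\mathbf 1\{W_l\le u\}$. Therefore
$$G(2u)+\alpha E[\Psi;\,\min_jW_j>u]\le\alpha H(G(u))+\tau/u+\lambda d\,\zeta(u).\tag{13}$$

### A quantile bound

By Lemma 1(3), we can fix $0<h<\min(p_-,p_+-p_-)$ such that
$$\alpha H(p_-+h)+(2+3\lambda d)h<p_-.\tag{14}$$
Choose $\rho<1$ so that the iterates of $F$ from $p_--h$, $p_-+h$ and $1$ are within $C\rho^n$ of their limits. Let
$$v=\inf\{u:G(u)\le p_-+h\}\ge\tau,\qquad v'=\min(v,1)/2.$$

Take $u=v'd^{-n}/2$. Since $G(v')>p_-+h$, iterating (11) gives
$$G(u)\ge G(2u)\ge p_+-C\rho^n.$$
Applying (12) with starting level $\tau$ gives
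$$G(u)+\zeta(u)\le p_++C\rho^n+L^n\tau/u.$$
Insert these bounds in (13). The leading terms cancel because $\alpha H(p_+)=p_+$. The expectation on the left of (13) is at least $p_-^dv'/(d+1)$, as one sees by restricting to $\min_jW_j>v'$. We obtain
$$v'\le C\big(\rho^n+(dL)^n\tau/v'\big),\qquad\text{so}\qquad v'\le C'\big(\rho^n+(dL)^{n/2}\sqrt\tau\big).$$
Taking $n=\lfloor\ln(1/\tau)/(2\ln(dL))\rfloor$ shows that $v\le C\tau^{\beta'}$ for some $\beta'>0$ and all small $\tau$.

### Passing the unstable fixed point

We claim that $G(2v/h)\le p_--h$. Suppose not, and put $u=v/h$. Then
$$G(u)\le p_-+h,\qquad \tau/u\le h,\qquad \zeta(u)\le h+G(v)-G(u)\le3h.$$
Since $H$ is increasing, (13) now contradicts (14).

Finally, (12) with starting level $2v/h$ and $w=1$ gives
$$E\min(W,1)\le C\rho^n+CL^n\tau^{\beta'}.$$
Choosing $n$ with $L^n$ of order $\tau^{-\beta'/2}$ proves Lemma 3.

## Appendix F

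Since $\epsilon\eta$ is the Bayes error for the support bit, every test based on $O_u$ satisfies
$$\eta\le P(\text{miss}\mid b_u=1)+\epsilon^{-1}P(\text{false alarm}\mid b_u=0).\tag{15}$$
We use the first two branches of $u$, which exist because $q\ge2$. For a uniform unit vector $\omega\in\mathbb R^J$, a fixed unit vector $\omega_0$ and $0<c<1$, we use the standard bounds on spherical caps
$$P(\langle\omega,\omega_0\rangle\ge c)\le e^{-Jc^2/2},\qquad P(|\omega-\omega_0|\le c)\le c^{J-1}.\tag{16}$$

### Part 1

Choose $n_0$ so that both factors have at most $n_0$ active children with probability at least $1-\eta_0/3$. Put $c=1/(2n_0+4)$. Declare $u$ active if $y_1$ and $y_2$ are non-zero and the cosine of their angle is at least $c$.

If $u$ is active and both counts are at most $n_0$, then given the counts, the coordinates of $(y_1,y_2)$ are iid Gaussian pairs with correlation at least $2c$. By the law of large numbers, the miss probability is at most $2\eta_0/3$ for large $J$.

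If $u$ is inactive, $y_1$ and $y_2$ are independent and rotation invariant. The second term of (15) is then at most $\epsilon^{-1}e^{-Jc^2/2}$, which is at most $\eta_0/3$ when $J\ge C\ln(2/\epsilon)$.

### Part 2

Fix $n\ge1$ with $2^{n-1}\ge k$, and put $\ell=k\ln(1/m)$. Form the lists (3), now starting from $\mathcal L_b^0=\{y_b-\hat s_b\}$. An entry is specified by a *pattern*: a set of children, one child factor for each, and so on down to level $0$. The *size* of a pattern is the number of variables chosen.

Declare $u$ active if the level-$n$ lists of its first two factors contain non-zero entries $r_1,r_2$, both of size at most $\ell$, with
$$\Big|\frac{r_1}{|r_1|}-\frac{r_2}{|r_2|}\Big|\le m^{1/16}.$$

*Misses.* Call $b$ good at level $0$ if $|s_b-\hat s_b|\le m^{1/4}\sqrt J$. This fails with probability at most $E\min(V/\sqrt m,1)\le\sqrt m$. Given that $u$ is active, each of the following events fails with probability at most $Cm^k$.

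- Both factors are good at level $n$. This follows from $F(p)\le\lambda_rp^2$.
- Below each factor, at most $\ell$ active variables are reached through active variables within $n$ generations. This count has a bounded exponential moment, since the offspring laws are Poisson with bounded mean and $n$ is fixed.
- The noise vectors of the two factors, and of the child factors of those variables, have norm at most $m^{1/4}\sqrt J$. This follows from $d\sigma^2\le m$, Gaussian moments and a union bound.
- We have $|x_u|\ge m^{1/8}\sqrt J$. The Chernoff bound for failure is $(em^{1/4})^{J/2}$, which suffices for small $m$ and $J\ge16k$.

On these events, form a pattern by choosing all active children, and a good factor for each, at every level. The resulting entry differs from $x_u$ by a signed sum of at most $\ell+1$ noise vectors and level-$0$ errors. For $m\le m_0$, the two entries are therefore non-zero, and their directions differ by at most $4(\ell+1)m^{1/8}\le m^{1/16}$. So the miss probability is at most $Cm^k$.

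*False alarms.* Let $\Gamma_j$ be the expected sum of $z^{\rm size}$ over the patterns of level $j$. Then
$$\Gamma_0=1,\qquad \Gamma_{j+1}=\exp(\lambda qz\Gamma_j/\epsilon).$$
For $z=\epsilon/(e\lambda_rq)<1$, induction gives $\Gamma_j\le e$. The expected number of patterns of size at most $\ell$ is therefore at most $ez^{-\ell}$.

Condition on the tree and on $b_u=0$. The two branches are independent. Rotating all signal rows and noise vectors preserves their law and rotates each conditional mean $\hat s_b$. Thus the entry of every fixed pattern has a rotation invariant law. By (16) and a union bound,
$$\epsilon^{-1}P(\text{false alarm}\mid b_u=0)\le e^2\epsilon^{-1}\,m^{(J-1)/16-2k\ln(1/z)}.$$
For $m\le1/e$ we have $\epsilon^{-1}\le m^{-\ln(1/\epsilon)}$. The right side is therefore at most $e^2m^k$ once $J\ge C\ln(2/\epsilon)$. Inequality (15) completes the proof of Lemma 4.
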